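# Which Normed Spaces Have a Private Johnson-Lindenstrauss Transform?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian matrix preserves Euclidean lengths. If it is kept secret, it also preserves differential privacy on every input whose least singular value exceeds a threshold. Neither the distortion $D$ nor the threshold $w$ depends on the dimension. We ask which other norms have such a transform, and show that a Banach space has one if and only if it is isomorphic to a Hilbert space. Johnson and Naor showed that the Johnson-Lindenstrauss lemma alone does not characterize Hilbert space.

We also determine the cost of leaving Hilbert space when privacy may fail only with negligible probability. For every symmetric norm, the least value of $Dw$ is the square of the Banach-Mazur distance to Euclidean space, up to a logarithmic factor. For infinite-dimensional spaces there is a gap: at subpolynomial distortion, the threshold for $n$-dimensional subspaces grows with exponent either $0$ or between $1/2$ and $3/2$. Every exponent in $(1/2,3/2]$ occurs. The upper bounds use random matrices without added noise, while the lower bounds extend to arbitrary non-linear mechanisms. The main tool is a lemma showing that privacy against changes of one fixed size bounds the derivatives of every order of a smoothed acceptance probability.

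**Keywords.** Johnson-Lindenstrauss Transform, Differential Privacy, Banach-Mazur Distance.

## 1 Introduction

The Johnson-Lindenstrauss lemma says that a few random linear measurements determine the Euclidean length $|x|$ of a vector. Blocki, Blum, Datta and Sheffet found that the same measurements protect the data to which they are applied.

**Theorem 1** ([JL84, BBDS12]). Let $G$ be an $r\times n$ standard Gaussian matrix, with $r$ a large enough multiple of $\varepsilon^{-2}$. For each $x$, $|Gx|/\sqrt r=(1\pm\varepsilon)|x|$ with probability at least $2/3$. There is $w=w(r,\alpha,\beta)$ such that $A\mapsto GA$ is $(\alpha,\beta)$-differentially private, with respect to rank-one changes of norm at most one, on matrices with least singular value at least $w$.

Upadhyay [Upa14] studies which other Johnson-Lindenstrauss distributions are private in this sense. The same paper separately discusses dimension reduction in other normed spaces and the theorem of Johnson and Naor [JN10]. Putting the two topics together raises a question: *which norms can be sketched by a random matrix that is itself private?*

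Theorem 1 has a literal analogue for any norm. Call two distributions *close* if $P(S)\le e^\alpha Q(S)+\beta$ and $Q(S)\le e^\alpha P(S)+\beta$ for all events $S$.

**Definition 1.** Let $X=(\mathbb R^n,\|\cdot\|)$. A *$(D,w)$-private transform* for $X$ is a random matrix $\Phi$ with $n$ columns, together with an estimator $\mathsf{Est}$, such that:

1. For each $x\in X$, $\|x\|\le\mathsf{Est}(\Phi x)\le D\|x\|$ with probability at least $2/3$.
2. For any $d$, let $A,A'\in\mathbb R^{n\times d}$ satisfy $\|Az\|,\|A'z\|\ge w|z|$ for all $z$. If $A-A'=uv^{\mathsf T}$ with $\|u\|\le1$ and $|v|\le1$, then $\Phi A$ and $\Phi A'$ are close.

The number of rows is unrestricted. The natural candidates are the $p$-stable matrices of Indyk [Ind06]. They estimate $\ell_p$ norms for $p<2$ with constantly many rows, and for $p\le1$ they are known to be private on a single vector [WPS21]. Nevertheless, neither they nor any other matrices give a dimension-free guarantee outside Hilbert space.

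> **Theorem** (Informal). The finite-dimensional subspaces of a Banach space have private transforms with bounded $D$ and $w$ if and only if the space is isomorphic to a Hilbert space.

### 1.1 Contributions and Techniques

**The price of a norm.** Write $c_2(X)$ for the Banach-Mazur distance from $X$ to Euclidean space. For small constant $\alpha,\beta$ we prove $c_2(X)=O((Dw)^3)$. For inverse-polynomial $\beta$ we prove $c_2(X)=O(\alpha Dw)$. For symmetric norms we obtain the exact power.

> **Theorem** (Informal). Let $X$ be invariant under permutations and sign changes of the coordinates, and let $\beta\le(\alpha/n^5)^3$. The least value of $Dw$ is $c_2(X)^2/\alpha$, up to a factor $O(\log(1/\beta))$.

**A gap at $\sqrt n$.** When the distortion must be small, the threshold can be far larger than $c_2(X)^2$. For $p\ne2$ put

$$\gamma=\left|\frac1p-\frac12\right|,\qquad \chi(p)=\gamma+\max\left\{\gamma,\frac1p\right\}.$$

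The least threshold for $\ell_p^n$ is $n^{\chi(p)\pm o(1)}$. This exponent tends to $1/2$, not to $0$, as $p\to2$.

| Norm | Exponent of the least threshold | Optimal transform |
|---|---|---|
| $1\le p<2$ | $2/p-1/2$ | identity plus Gaussian |
| $p=2$ | $0$ | Gaussian [BBDS12] |
| $2<p\le4$ | $1/2$ | max-stable sketch plus Gaussian |
| $4\le p\le\infty$ | $1-2/p$ | max-stable sketch plus Gaussian |

*Table 1. Thresholds for $\ell_p^n$, from Theorems 6 and 8. Here $D>1$ and $\alpha$ are fixed, $\beta=n^{-\omega(1)}$, and $\log(1/\beta)=n^{o(1)}$.*

Through the Maurey-Pisier theorem, this jump gives a statement about all Banach spaces.

> **Theorem** (Informal). No infinite-dimensional Banach space has a threshold exponent strictly between $0$ and $1/2$.

**Beyond linear maps.** We prove the lower bounds in the following larger model. It allows added noise, data-dependent sampling and unbounded computation. Changes are measured relative to the input, which is the form that Definition 1 takes after a change of basis (Lemma 2).

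**Definition 2.** A *$(D,w)$-private oracle* for $X$ is a randomized map $\mathfrak M$ on invertible operators $A:X\to X$, together with an estimator, such that:

1. For each $A$ and $z$, $\|Az\|\le\mathsf{Est}(\mathfrak M(A),z)\le D\|Az\|$ with probability at least $2/3$.
2. $\mathfrak M(A)$ and $\mathfrak M((I+T)A)$ are close whenever $T$ has rank one, $\|T\|\le1/w$, and $I+T$ is invertible.

**Proof technique.** We restrict the oracle to a commutative group of shears and average over that group. For the characterization, this yields positive definite functions that force cotype 2 on both $X$ and $X^*$.

For the sharp bounds we study the probability $F(x)$ that the estimator declares $x$ short. Privacy controls the differences $F(x+Tx)-F(x)$, but its guarantee does not improve as $T\to0$. We therefore write the size of the change as an inner product of two vectors of constant dimension, one chosen with the query and one with the change. Plancherel's theorem then lets us differentiate in that inner product at constant cost. First derivatives give the bound $c_2(X)^2$. Higher derivatives conflict with the limited smoothness of the $\ell_p$ norm and give the gap.

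### 1.2 Related Works

Work on the privacy of Gaussian projections, from [BBDS12] to the fast mechanism of Lev et al. [LSSLW26], concerns the Euclidean norm. From [Upa14] we take the setting, but we use none of its theorems. Private estimation of other norms of a *single* vector is studied in [MMNW11, WPS21, BMWZ23]. Here one release must serve any linear combination of the columns. Das and Dasgupta [DD25] construct private sketches for $\ell_1$ regression under row replacement. Their lower bounds assume a public sketching matrix, whereas ours allow all randomness to be secret.

Johnson and Naor [JN10] showed that spaces satisfying the Johnson-Lindenstrauss lemma are almost Hilbertian but need not be Hilbertian. Andoni, Krauthgamer and Razenshteyn [AKR18] related non-private sketchability to embeddings into $\ell_{1-\varepsilon}$. The averaging in Section 4.1 follows their work and [AMM85]. It is also close in spirit to the theory of quasi-invariant measures on linear spaces [Lin77, Yam80].

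Factorization norms are a standard source of privacy lower bounds for linear queries [NTZ13, ENU20], and averaging a mechanism over translations appears in [BDKT12]. The principle that a Hilbert space factorization forces a function of an inner product to be regular is used by Lafforgue [Laf08], and for higher derivatives in [PRS22]. Section 4.4 is a quantitative relative of the non-existence of very smooth bump functions on $\ell_p$ [BF66], proved by moment matching as in [LNS99]. The construction for $p>2$ modifies Andoni's sketch [And17].

**Organization of the paper.** Section 2 collects preliminaries. Section 3 gives the constructions and Section 4 the lower bounds. Section 5 applies them to infinite-dimensional spaces, and Section 6 lists open problems.

## 2 Preliminaries and Notations

All spaces are real, and all mechanisms and estimators are jointly measurable. We assume $n\ge7$, $0<\alpha\le1$, $0<\beta\le1/2$ and $D,w\ge1$, and write $L=\log(2/\beta)$. The letters $c,C$ denote positive constants that may change between occurrences.

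The unit ball of $X$ is $B_X$. For $u\in X$ and $f\in X^*$, the operator $u\otimes f$ sends $x$ to $f(x)u$. The number $c_2(X)$ is the least $K$ such that $|x|\le\|x\|\le K|x|$ in suitable coordinates. John's theorem gives $c_2(X)\le\sqrt n$. An *Auerbach basis* consists of unit vectors whose coordinate functionals have norm one; every finite-dimensional space has one.

A private transform restricts to every subspace. Replacing the norm by a 2-equivalent one costs a factor of 2 in $D$ and in $w$.

**Lemma 2.** If $\Phi$ is a $(D,w)$-private transform, then $\mathfrak M(A)=\Phi A$ is a $(D,4w)$-private oracle.

*Proof.* Accuracy is immediate. Let $T=u\otimes f$ with $\|u\|=1$ and $\|f\|\le1/(4w)$. Choose an invertible $A_0$ with $|A_0^{-1}x|^2=f(x)^2+\varepsilon^2|x|^2$. For small $\varepsilon$ we have $\|A_0z\|\ge2w|z|$, and hence $\|(I+T)A_0z\|\ge w|z|$. Also $|f(A_0z)|\le|z|$, so $TA_0=uv^{\mathsf T}$ with $|v|\le1$. Thus $\Phi A_0$ and $\Phi(I+T)A_0$ are close. Right multiplication by $A_0^{-1}A$ preserves closeness. ∎

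**Lemma 3.** If $P,Q$ are close and $H$ is bounded, then
$$|\mathbb E_QH-\mathbb E_PH|\le2\alpha(\mathbb E_PH^2)^{1/2}+2\beta\sup|H|.$$

*Proof.* Let $p,q$ be densities, and let $\tilde q$ be $q$ clipped to $[e^{-\alpha}p,e^\alpha p]$. Then $\int|q-\tilde q|\le2\beta$ and $|\tilde q-p|\le2\alpha p$. Apply Cauchy-Schwarz. ∎

A *certificate* is a triple $(O,\mu,\nu)$, where $O$ is a matrix of spectral norm at most one and $\mu,\nu$ are Euclidean unit vectors. Note that $\sum_{ij}|O_{ij}\mu_i\nu_j|\le\|O\|_F$.

**Lemma 4.** If $\dim Z\le n$, there are finitely many $x_i\in B_Z$ and $f_j\in B_{Z^*}$, and a certificate with $\|O\|_F\le\sqrt n$, such that $\sum_{ij}O_{ij}\mu_i\nu_jf_j(x_i)\ge c_2(Z)/2$.

*Proof.* Take $(x_i)$ and $(f_j)$ to be $\frac14$-nets of the unit spheres, and let $K_{ij}=f_j(x_i)$. Suppose $K_{ij}=\langle a_i,b_j\rangle$ with $|a_i|\le1$ and $|b_j|\le t$. We may project the $a_i$ onto the span of the $b_j$. Then $x_i\mapsto a_i$ extends to a linear map $S$ with $\frac3{4t}\|x\|\le|Sx|\le\frac43\|x\|$. So the least such $t$, denoted $\gamma_2(K)$, is at least $c_2(Z)/2$.

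By duality [LSŠ08], $\gamma_2(K)$ is the maximum trace norm of $(\mu_iK_{ij}\nu_j)$ over unit vectors $\mu,\nu$. Let $O$ be the partial isometry in the polar decomposition of a maximizer. It has rank at most $n$. ∎

The cotype 2 constant $\mathrm{Cot}(X)$ is the least $K$ such that $\sum\|x_i\|^2\le K^2\,\mathbb E\|\sum\rho_ix_i\|^2$ for all finite families. Here and below the $\rho_i$ are independent uniform signs.

**Theorem 5** (Pisier [Pis86, Theorem 4.1]). Every finite-dimensional $X$ satisfies $c_2(X)\le C\,(\mathrm{Cot}(X)\,\mathrm{Cot}(X^*))^{3/2}$.

## 3 Private Distributions over Random Matrices

The main result of this section is the following.

**Theorem 6.** Private transforms exist with the following parameters.

- **(a)** For every $X$: $D=2c_2(X)$ and $w=Cc_2(X)L/\alpha$.
- **(b)** For every $X$ and $D>1$: $w=C_D\,c_2(X)^2\sqrt n\,L/\alpha$.
- **(c)** For $X=\ell_p^n$, $p\ne2$, and $D>1$: $w=C_{p,D}\,n^{\chi(p)}L\log^2n/\alpha$.

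> **Construction of $\Phi$.** Output $\Phi=S+\sigma G$, where $G$ is an $r\times n$ standard Gaussian matrix independent of $S$. Let $\varepsilon>0$ be small in terms of $D$. In (a) and (b), use coordinates with $|x|\le\|x\|\le c_2(X)|x|$.
>
> **(a)** Take $S=0$, $\sigma=1$, and $r$ a large constant.
>
> **(b)** Take $S=I$ and $\sigma=\varepsilon/(3c_2(X)\sqrt n)$.
>
> **(c)** For $p>2$, with constants depending on $p$ and $\varepsilon$:
> 1. Set $r=\lceil Cn^{2\gamma}\log^2n\rceil$ and $\sigma=cn^{-\gamma}/\sqrt{\log n}$.
> 2. Fix an $r\times n$ matrix $\Gamma$ with unit columns whose pairwise inner products are $O(\sqrt{(\log n)/r})$ in absolute value. A scaled random sign matrix has this property with positive probability.
> 3. Let $\Lambda=\mathrm{diag}(\rho_iE_i^{-1/p})$, with $E_i$ independent standard exponentials.
> 4. Put $K=Cn^{\max\{\gamma,1/p\}}\log n$. Set $S=\Gamma\Lambda$ if the diagonal of $\Lambda$ has $\ell_{1/\gamma}$ norm at most $K$, and $S=0$ otherwise.
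> 5. Stack $O(\varepsilon^{-2})$ independent copies of $S+\sigma G$.

*Figure 1. The three distributions.*

One privacy calculation covers all three.

**Lemma 7.** Suppose that $|x|\le a\|x\|$ and $\|x\|\le b|x|$ for all $x$, and that $\Pr[|Su|>\Delta]\le\beta/2$ for each $u\in B_X$. Then $S+\sigma G$ satisfies the privacy condition of Definition 1 with
$$w=\frac{Cb}{\alpha}\left(\frac{\Delta\sqrt L}{\sigma}+a(\sqrt{rL}+L)\right).$$

*Proof.* Let $A=A'+uv^{\mathsf T}$ be as in the definition. By Hahn-Banach, the functional $A'z\mapsto\langle v,z\rangle$ extends to $f\in X^*$ with $\|f\|\le1/w$. Then $A=MA'$ for $M=I+u\otimes f$, and $|f|\le b/w$.

Condition on an $S$ with $|Su|\le\Delta$, and put $\lambda_1=|Su||f|/\sigma$ and $\lambda_2=|u||f|$. The choice of $w$ gives $\lambda_1\le c\alpha/\sqrt L$ and $\lambda_2\le c\alpha/(\sqrt{rL}+L)$. If $\Phi$ has density $\pi(Y)$, then $\Phi M^{-1}$ has density $\pi(YM)(1+f(u))^r$. The logarithm of the ratio of these densities at $Y=\Phi$ is
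$$\frac{\langle Gf,Su\rangle}{\sigma}+\big[\langle Gf,Gu\rangle-rf(u)\big]+\frac{|f|^2}{2}\Big|\frac{Su}\sigma+Gu\Big|^2+r\big[f(u)-\log(1+f(u))\big].$$
By the Gaussian tail bound and Bernstein's inequality, with probability at least $1-\beta/2$ this is at most
$$C\big(\lambda_1\sqrt L+\lambda_2(\sqrt{rL}+L)+\lambda_1^2+\lambda_2^2(r+L)\big)\le\alpha.$$
Averaging over $S$ gives $\Pr[\Phi A\in\mathcal S]\le e^\alpha\Pr[\Phi M^{-1}A\in\mathcal S]+\beta$ for every event $\mathcal S$, and $M^{-1}A=A'$. Exchanging $A$ and $A'$ gives the other inequality. ∎

*Proof of Theorem 6.* (a) A multiple of $|\Phi x|$ estimates $|x|$ within a factor of 2 with probability $2/3$. Apply Lemma 7 with $a=1$, $b=c_2(X)$ and $\Delta=0$.

(b) We have $\mathbb E\|\sigma Gx\|\le\sigma c_2(X)\sqrt n\,|x|\le\varepsilon\|x\|/3$. So $\|\Phi x\|=(1\pm\varepsilon)\|x\|$ with probability $2/3$. Apply Lemma 7 with $a=\Delta=1$ and $b=c_2(X)$.

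(c) For $p<2$ this follows from (b), since $c_2(\ell_p^n)\le n^\gamma$ and $2\gamma+\frac12=\chi(p)$. Let $p>2$ and $s=1/\gamma$, and consider one copy. With probability $1-\varepsilon/2$, all $E_i\ge\varepsilon/(2n)$. Moreover,
$$\mathbb E\big[E_i^{-s/p};\,E_i\ge\varepsilon/(2n)\big]\le C\max\{1,n^{s/p-1}\}\log n.$$
By Markov's inequality, $S=\Gamma\Lambda$ with probability at least $1-\varepsilon$.

Fix $x$ with $\|x\|_p=1$, so that $|x|\le n^\gamma$. The variable $\|\Lambda x\|_\infty$ has the law of $E_1^{-1/p}$. Since $\mathbb E|\Lambda x|^2\le C|x|^2$, we have $|\Lambda x|\le Cn^\gamma$ with probability $1-\varepsilon$. Given the $E_i$, each coordinate of $(\Gamma^{\mathsf T}\Gamma-I)\Lambda x$ is a Rademacher sum of variance $O(|\Lambda x|^2(\log n)/r)$. Each coordinate of $\sigma\Gamma^{\mathsf T}Gx$ is Gaussian with variance $\sigma^2|x|^2$. A union bound gives
$$\|\Gamma^{\mathsf T}\Phi x-\Lambda x\|_\infty\le\varepsilon\quad\text{with probability }1-O(\varepsilon).$$
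The median of $\|\Gamma^{\mathsf T}\Phi x\|_\infty$ over the copies is therefore $(\ln2)^{-1/p}\pm O(\varepsilon)$ with probability $2/3$.

For privacy, let $\|u\|_p\le1$. When $S\ne0$, Hölder's inequality gives $|\Lambda u|\le K$. Given the $E_i$, the vector $\Gamma\Lambda u$ is a Rademacher sum in Euclidean space with second moment $|\Lambda u|^2$. Such a sum exceeds $t$ times its root mean square with probability at most $2e^{-t^2/2}$ [Pin94]. Apply Lemma 7 to the stacked matrix with $\Delta=CK\sqrt L$, $a=n^\gamma$ and $b=1$. ∎

## 4 Impossibility of Differential Privacy Outside Hilbert Space

By Lemma 2, the following bounds also apply to private transforms.

**Theorem 8.** Suppose $X$ has a $(D,w)$-private oracle.

- **(a)** There is an absolute $c_0>0$ such that, if $\alpha,\beta\le c_0$, then $c_2(X)\le C(Dw)^3$.
- **(b)** If $\beta\le(\alpha/n^5)^3$, then $c_2(X)\le C\alpha Dw$. If the norm is also symmetric, then $c_2(X)^2\le C\alpha Dw$.
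- **(c)** For $p\in[1,\infty]\setminus\{2\}$ and $\varepsilon>0$ there is $K=K(p,\varepsilon)$ such that, if $X=\ell_p^n$ and $\beta\le n^{-K}$, then $w\ge n^{\chi(p)-\varepsilon}/(KD^K)$.

A *shear space* is a linear space $\mathcal B$ of operators on $X$ with $BB'=0$ for all $B,B'\in\mathcal B$. We give it the operator norm. In a shear space, $(I+B)(I+B')=I+B+B'$ and $(I+B)^{-1}=I-B$.

### 4.1 Constant Privacy Parameters

**Lemma 9.** Let $\alpha,\beta\le c_0$, and let $\mathcal B$ be a shear space whose elements have rank at most one. Then $\mathrm{Cot}(\mathcal B)\le CDw$.

*Proof.* Put $\tau=10^{-5}$ and $c_0=\tau/3$. Close distributions then have total variation distance at most $\tau$. Let $P_B$ be the law of $\mathfrak M(I+B)$. Recall that the affinity $\int\sqrt{dP\,dQ}$ lies between $1-\mathrm{TV}$ and $\sqrt{1-\mathrm{TV}^2}$.

If $\|B-B'\|\le1/w$, the affinity of $P_B$ and $P_{B'}$ is at least $1-\tau$. If $\|B-B'\|>2D$, choose a unit vector $x$ with $\|(B'-B)x\|>2D$ and query $z=(I-B)x$. The true norm is $1$ under $B$ and exceeds $D$ under $B'$. The event $\mathsf{Est}\le D$ shows that $\mathrm{TV}\ge1/3$, so the affinity is at most $0.95$.

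Take a cube $\Omega\subset\mathcal B$ so large that a translation of norm at most one moves at most a $\tau$ fraction of it outside itself. Round each $B\in\Omega$ to a point $\bar B$ of a finite set, with $\|\bar B-B\|\le1/(4w)$. Let $p_{\bar B}$ be the density of $P_{\bar B}$ with respect to a common measure. Define $a(B)=\sqrt{p_{\bar B}/\mathrm{vol}(\Omega)}\in L_2$ on $\Omega$, and $a(B)=0$ elsewhere. The function
$$\Psi(T)=\int\langle a(B),a(B+T)\rangle\,dB$$
is non-negative, continuous and positive definite, with $\Psi(0)=1$. It satisfies
$$\Psi(T)\ge1-2\tau\ \text{ if }\|T\|\le\tfrac1{2w},\qquad\Psi(T)\le0.95\ \text{ if }\|T\|\ge3D.$$
By Bochner's theorem, $\Psi(T)=\mathbb E\cos\xi(T)$ for a random linear functional $\xi$. For $\|T\|=3D$ we get $0.05\le0.02+2\Pr[|\xi(T)|\ge1/5]$. By homogeneity,
$$\Pr\big[|\xi(T)|\ge\|T\|/(15D)\big]\ge0.01\quad\text{for all }T.\tag{1}$$

Now let $U=\sum\rho_iT_i$, scaled so that $\mathbb E\|U\|=\tau/(2w)$. By Markov's inequality, $\mathbb E\Psi(tU)\ge1-3\tau$ for $t\in[0,1]$. Integrating over $t$ gives $\mathbb E[\sin\xi(U)/\xi(U)]\ge1-3\tau$, so $\Pr[|\xi(U)|\ge2]\le6\tau$.

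For fixed $\xi$, the Paley-Zygmund inequality gives $\xi(U)^2\ge\frac12\sum\xi(T_i)^2$ with probability at least $1/12$. Hence the event $\mathcal G=\{\sum\xi(T_i)^2\le8\}$ fails with probability at most $72\tau<0.005$. With (1),
$$8\ge\sum_i\mathbb E[\xi(T_i)^2;\mathcal G]\ge\frac{0.005}{(15D)^2}\sum_i\|T_i\|^2.$$
Thus $(\sum\|T_i\|^2)^{1/2}\le600D\le CDw\,\mathbb E\|U\|$. ∎

*Proof of Theorem 8(a).* Choose unit vectors $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$. The sets $\{u\otimes e^*:e^*(u)=0\}$ and $\{e\otimes f:f(e)=0\}$ are shear spaces. They are isometric to hyperplanes of $X$ and $X^*$, and each of these hyperplanes is the range of a projection of norm at most 2. Lemma 9 therefore gives $\mathrm{Cot}(X),\mathrm{Cot}(X^*)\le CDw$. Apply Theorem 5. ∎

### 4.2 Privacy Bounds Derivatives

Let $E$ be a subspace of $X$ and $Z$ a normed space. We say that $X$ *has $q$ copies of $Z$ beside $E$* if there are linear contractions $J_a:Z\to X$ and $Q_a:X\to Z$, for $1\le a\le q$, with $Q_aJ_b=\delta_{ab}I$ and $Q_a|_E=0$.

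A *bump* is a smooth function $E\to[0,1]$ that is at least $2/3$ where $\|y\|\le1$ and at most $1/3$ where $\|y\|\ge6D$. We write $\partial_u$ for the derivative in direction $u$.

**Lemma 10.** Let $m\ge1$, $k=2m+3$ and $q=m(k+1)$. Suppose $X$ has a $(D,w)$-private oracle and has $q$ copies of $Z$ beside $E$. Then there are bumps $F_{\mathbf x}$, indexed by $\mathbf x\in(B_Z)^m$, with the following property. For all finite families
$$(y_i,\mathbf x_i)\in E\times(B_Z)^m,\qquad(u_j,\mathbf f_j)\in B_E\times(B_{Z^*})^m,$$
and every certificate $(O,\mu,\nu)$,
$$\left|\sum_{ij}O_{ij}\mu_i\nu_j\;\partial_{u_j}^mF_{\mathbf x_i}(y_i)\prod_{a=1}^mf_{ja}(x_{ia})\right|\le C_mw^m\left(\alpha+n^{2m+2}\beta^{\frac1{m+2}}\|O\|_F\right).\tag{2}$$

*Proof.* Constants in this proof depend only on $m$.

*Step 1: translation-invariant tests.* Let $\mathcal B$ be the shear space of operators $X\to E$ that vanish on $E$. Draw $B$ uniformly from a cube in $\mathcal B$ so large that $B$ and $B+T$ have total variation distance at most $\beta$ whenever $T\in\mathcal B$ and $\|T\|\le1$. Let $P_T$ be the law of the pair $(B,\mathfrak M(I+B+T))$. If $T$ has rank at most one and $\|T\|\le1/w$, then $P_T$ and $P_0$ are close.

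Fix a smooth probability density $\varphi$ supported in $[-1,1]$ and an Auerbach basis $e_1,\dots,e_N$ of $E$. Let $\zeta=N^{-1}\sum\zeta_\ell e_\ell$, where the $\zeta_\ell$ are independent with density $\varphi$. Then $\|\zeta\|\le1$. For $x\in X$ and an oracle output $o$, define
$$h_x(B,o)=\Pr_\zeta\big[\mathsf{Est}(o,(I-B)(x+\zeta))\le3D\big],\qquad F(x)=\mathbb E_{P_0}h_x.$$
By accuracy, $F(x)\ge2/3$ if $\|x\|\le2$, and $F(x)\le1/3$ if $\|x\|\ge5D$.

The function $F$ is a convolution of a $[0,1]$-valued function with the law of $\zeta$, so it is smooth along $E$. Every $u\in B_E$ has coordinates in $[-1,1]$. Differentiating the density of $\zeta$ along $u$ a total of $m+1$ times gives $N^{m+1}$ terms, each of $L_1$ norm at most $CN^{m+1}$. Hence
$$|\partial_u^{m+1}F|\le Cn^{2m+2}.\tag{3}$$
For $T\in\mathcal B$ we have $(I-B)(x+\zeta)=(I-(B+T))(x+Tx+\zeta)$. Replacing the law of $B+T$ by that of $B$ gives
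$$|\mathbb E_{P_T}h_x-F(x+Tx)|\le\beta\qquad(\|T\|\le1).\tag{4}$$

*Step 2: the size of the change as an inner product.* Index the copies of $Z$ by pairs $(a,b)$ with $1\le a\le m$ and $0\le b\le k$. Let $\theta,\eta$ be independent and uniform in $[-1,1]^k$. Adjoin coordinates $\theta_0=1$ and $\eta_0=s$, where $|s|\le k+1$. Define
$$v(\mathbf x,\theta)=\frac1q\sum_{a,b}\theta_bJ_{ab}x_a,\qquad F_{\mathbf x}(y)=\mathbb E_\theta F(y+v(\mathbf x,\theta)).$$
Since $\|v\|\le1$, each $F_{\mathbf x}$ is a bump. Write $z_{i\theta}=y_i+v(\mathbf x_i,\theta)$. For signs $\rho_1,\dots,\rho_m$, put
$$T=T_{j,\rho,s,\eta}=\frac1{wq(k+1)}\;u_j\otimes\sum_{a,b}\rho_a\eta_b\,(f_{ja}\circ Q_{ab}).$$
This operator lies in $\mathcal B$, has rank at most one, and has norm at most $1/w$. With $\lambda=1/(wq^2(k+1))$,
$$Tz_{i\theta}=(s+\langle\theta,\eta\rangle)\,\sigma_{ij}\,u_j,\qquad\sigma_{ij}=\lambda\sum_a\rho_af_{ja}(x_{ia})\in[-1,1].\tag{5}$$
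Here $\langle\theta,\eta\rangle$ involves only coordinates $1,\dots,k$.

*Step 3: differentiation is a bounded operator.* Let $\delta=\beta^{1/(m+2)}$, $\varphi_\delta(t)=\varphi(t/\delta)/\delta$, and $\kappa=(-1)^m\varphi_\delta^{(m)}$. Then $\kappa$ is supported in $[-1,1]$, and
$$\textstyle\int\kappa=0,\qquad\beta\sup|\kappa|\le C\delta,\qquad|\hat\kappa(\omega)|\le|\omega|^m.$$
On $L_2([-1,1]^k)$ with the uniform probability measure, consider
$$(\mathcal K_sg)(\eta)=\mathbb E_\theta\big[\kappa(s+\langle\theta,\eta\rangle)\,g(\theta)\big].$$
The operator with kernel $e^{\mathrm i\omega\langle\theta,\eta\rangle}$ has norm at most $1$. By Plancherel's theorem its norm is also at most $(2/|\omega|)^{k/2}$. Since $k/2=m+3/2$, Fourier inversion gives
$$\|\mathcal K_s\|\le\frac1{2\pi}\int|\omega|^m\min\{1,(2/|\omega|)^{k/2}\}\,d\omega\le C.\tag{6}$$
This bound does not depend on $\delta$.

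*Step 4: one quantity computed in two ways.* Define functions of $(B,o)$ by
$$H_{j,s,\eta}=\sum_iO_{ij}\mu_i\,\mathbb E_\theta\big[\kappa(s+\langle\theta,\eta\rangle)\,h_{z_{i\theta}}\big],$$
and let
$$\Sigma=\int_{-(k+1)}^{k+1}\sum_j\nu_j\,\mathbb E_{\rho,\eta}\Big[\rho_1\cdots\rho_m\big(\mathbb E_{P_T}H_{j,s,\eta}-\mathbb E_{P_0}H_{j,s,\eta}\big)\Big]\,ds.$$
At each point $(B,o)$, the bounds $\|O\|\le1$, $0\le h\le1$ and (6) give
$$\sum_j\mathbb E_\eta H_{j,s,\eta}^2\le\sum_i\mu_i^2\|\mathcal K_s\|^2\le C.$$
Also $\beta\sup|H_{j,s,\eta}|\le C\delta\sum_i|O_{ij}\mu_i|$. Lemma 3 and Cauchy-Schwarz yield
$$|\Sigma|\le C\alpha+C\delta\|O\|_F.\tag{7}$$

Next evaluate $\Sigma$ using (4) and (5), at a cost of $C\delta\|O\|_F$. For fixed $\theta,\eta$, the variable $t=s+\langle\theta,\eta\rangle$ sweeps an interval containing the support of $\kappa$. The terms from $P_0$ vanish because $\int\kappa=0$. For the others, integration by parts and (3) give
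$$\int\kappa(t)\,F(z_{i\theta}+t\sigma_{ij}u_j)\,dt=\sigma_{ij}^m\,\partial_{u_j}^mF(z_{i\theta})\pm C\delta n^{2m+2}.$$
Finally, $\mathbb E_\rho[\rho_1\cdots\rho_m\sigma_{ij}^m]=m!\,\lambda^m\prod_af_{ja}(x_{ia})$. So $\Sigma$ equals $m!\,\lambda^m$ times the sum in (2), up to an error $C\delta n^{2m+2}\|O\|_F$. Comparing with (7) proves the lemma. ∎

### 4.3 First Derivatives and the Banach-Mazur Distance

*Proof of Theorem 8(b).* We first show that if $X$ has six copies of $Z$ beside $E$, then
$$c_2(E)\,c_2(Z)\le C\alpha Dw.\tag{8}$$
Use Lemma 10 with $m=1$. For $x\in B_Z$ and $g\in B_{E^*}$, consider $F_x(y)-g(y)/(24D)$. It is at least $2/3$ at the origin and at most $1/3+1/4$ on the sphere $\|y\|=6D$. So it has an interior maximum $y(x,g)$ in that ball. At this point $\partial_uF_x=g(u)/(24D)$ for all $u\in E$.

Take families $(x_i,f_j)$ for $Z$ and $(u_{j'},g_{i'})$ for $E$ from Lemma 4. Index rows by $(i,i')$, using the point $y(x_i,g_{i'})$, and columns by $(j,j')$. The entries in (2) are then
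$$\frac{f_j(x_i)\,g_{i'}(u_{j'})}{24D}.$$
Use the tensor product of the certificate for $Z$ with the transposed certificate for $E$. It has $\|O\|_F\le n$. Hence $c_2(E)c_2(Z)/(96D)\le Cw(\alpha+n^5\beta^{1/3})$, which proves (8).

For general $X$, take an Auerbach basis. Its first six vectors give six copies of $Z=\mathbb R$ beside the span $E$ of the others. The coordinate projection onto $E$ has norm at most 7, so $c_2(X)\le Cc_2(E)$.

For a symmetric norm, take seven disjoint blocks of $\lfloor n/7\rfloor$ coordinates. Let one be $E$ and the others be copies of $Z=E$. Coordinate projections are contractions, and at most 14 such blocks cover all coordinates. Thus again $c_2(X)\le Cc_2(E)$. In both cases (8) finishes the proof. ∎

Theorems 6(a) and 8(b) give the result on symmetric norms stated in the introduction.

### 4.4 Higher Derivatives and the Spaces $\ell_p$

**Lemma 11.** Let $p\in[1,4)\setminus\{2\}$, $\delta=\min\{|p-2|,4-p\}$, $m\ge1$ and $\lambda>1$. There are symmetric random variables $\xi,\xi'$, bounded by $\lambda^m$, whose first $2m$ moments agree and which satisfy
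$$M:=\mathbb E|\xi'|^p\ge\tfrac12,\qquad\mathbb E|\xi|^p\le2m\lambda^{-\delta}M.$$

*Proof.* Write $P(t)=\prod_{i=1}^m(t-\lambda^{2i})=\sum_ja_jt^j$. The coefficients alternate in sign. Split the indices into two classes by sign, and let $S\le S'$ be the sums of $|a_j|\lambda^{jp}$ over the two classes. Then
$$\frac{S'-S}{S'+S}=\prod_{i=1}^m\frac{|\lambda^p-\lambda^{2i}|}{\lambda^p+\lambda^{2i}}\ge1-2m\lambda^{-\delta},$$
so $S\le2m\lambda^{-\delta}S'$.

Put $a=\sum|a_j|$. Let $|\xi|=\lambda^j$ with probability $|a_j|/a$ for each $j$ in the first class, and let $\xi=0$ otherwise. Define $\xi'$ from the second class, and give both variables random signs. Their moments of order $2i\le2m$ differ by $\pm P(\lambda^{2i})/a=0$. Their absolute $p$-th moments are $S/a$ and $S'/a$, and $S+S'\ge a$. ∎

*Proof of Theorem 8(c).* We may take $\alpha=1$. For $p\ge4$ the claim follows from part (b), because $c_2(\ell_p^n)=n^\gamma$ and $\chi(p)=2\gamma$.

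Let $p<4$ and $m=\lceil1/\varepsilon\rceil$. Constants now depend on $p$ and $m$. With $\delta$ as in Lemma 11, define $\lambda$ by $\lambda^\delta=80m(6D)^p$. Let $N$ be the largest power of two with $(q+1)N\le n$, where $q$ is as in Lemma 10. We may assume that $N$ exists and $N\ge160\lambda^{mp}$. Otherwise $n\le CD^C$, and the claim follows from $w\ge1$.

Coordinate blocks give $q$ copies of $Z=\ell_p^N$ beside $E=\ell_p^N$. Let $W$ be the orthogonal $N\times N$ Walsh-Hadamard matrix. There are unit vectors $x_i\in Z$ and $f_j\in Z^*$ with $f_j(x_i)=N^\gamma W_{ij}$. For $p<2$, let the $x_i$ be coordinate vectors and the $f_j$ normalized Hadamard rows. For $p>2$, exchange these roles.

Apply (2) to all $m$-tuples of these vectors, with $O=W^{\otimes m}$ and uniform $\mu,\nu$. Take every $y_i$ equal to a given $y$, and every $u_j$ equal to a given coordinate vector $e_\ell$. Let $\bar F$ be the average of the $N^m$ bumps $F_{\mathbf x}$ that occur; it is a bump. The left side of (2) is $N^{m\gamma}|\partial_{e_\ell}^m\bar F(y)|$. Since $\|O\|_F=N^{m/2}$ and $\beta\le n^{-K}$, for large $K$ we obtain
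$$|\partial_{e_\ell}^m\bar F(y)|\le Cw^mN^{-m\gamma}\qquad\text{for all }y,\ell.\tag{9}$$

Let $Y,Y'\in\mathbb R^N$ have independent coordinates distributed as $s\xi$ and $s\xi'$, where
$$s=6D\,(2/(MN))^{1/p}\le24DN^{-1/p}.$$
Then $\mathbb E\|Y\|_p^p\le4m\lambda^{-\delta}(6D)^p=1/20$, so $\|Y\|_p\le1$ with probability at least $0.95$. By Chebyshev's inequality,
$$\Pr[\|Y'\|_p<6D]\le\frac{4\lambda^{mp}}{MN}\le0.05.$$
Consequently $\mathbb E\bar F(Y)-\mathbb E\bar F(Y')\ge1/5$.

Now replace the coordinates of $Y$ by those of $Y'$ one at a time. At each step, expand $\bar F$ about zero in that coordinate. The terms of degree below $m$ have equal expectations, and (9) bounds the remainders. Thus
$$\frac15\le CN\cdot w^mN^{-m\gamma}\cdot(s\lambda^m)^m.$$
This gives $w\ge N^{\gamma+1/p-1/m}/(CD\lambda^m)$. Since $\chi(p)=\gamma+1/p$, $N\ge cn$ and $\lambda\le CD^C$, the claim follows. ∎

## 5 Applications in Functional Analysis

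**Theorem 12.** For a Banach space $\mathcal X$, the following are equivalent.

1. $\mathcal X$ is isomorphic to a Hilbert space.
2. For all $\alpha,\beta$ there are $D,w$ such that every finite-dimensional subspace has a $(D,w)$-private transform.
3. For $\alpha=\beta=c_0$ there are $D,w$ such that every finite-dimensional subspace has a $(D,w)$-private oracle.

*Proof.* Theorem 6(a) gives $1\Rightarrow2$, and Lemma 2 gives $2\Rightarrow3$. Under 3, Theorem 8(a) bounds $c_2$ uniformly over finite-dimensional subspaces. Such a bound implies 1 [Pis86, Chapter 2]. ∎

In particular, the 2-convexified Tsirelson space satisfies the Johnson-Lindenstrauss lemma [JN10] but not its private version.

For infinite-dimensional $\mathcal X$, define the *threshold exponent* $\chi(\mathcal X)$ as the infimum of all $t>0$ with the following property. For all $\varepsilon,K>0$ and all large $n$, every $n$-dimensional subspace has an $(n^\varepsilon,n^t)$-private transform with $\alpha=1$ and $\beta=n^{-K}$.

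Let $p_{\mathcal X}$ be the supremum of the Rademacher types of $\mathcal X$, and $q_{\mathcal X}$ the infimum of its cotypes. We use three classical facts.

- For every $n$, $\mathcal X$ contains 2-isomorphic copies of $\ell_{p_{\mathcal X}}^n$ and $\ell_{q_{\mathcal X}}^n$ [MP76].
- If $\mathcal X$ has type $p$ and cotype $q<\infty$, its $n$-dimensional subspaces have $c_2=O(n^{1/p-1/q})$ [Kwa72, TJ79].
- Every $n$-dimensional subspace of $\ell_p$ has $c_2\le n^{|1/p-1/2|}$ [Lew78].

**Theorem 13.** If $p_{\mathcal X}=q_{\mathcal X}=2$, then $\chi(\mathcal X)=0$. Otherwise $1/2\le\chi(\mathcal X)\le3/2$. Every value in $(1/2,3/2]$ is attained.

*Proof.* If $p_{\mathcal X}=q_{\mathcal X}=2$, the second fact gives $c_2\le n^{o(1)}$, and Theorem 6(a) gives exponent zero.

Otherwise $\mathcal X$ contains 2-isomorphic copies of $\ell_p^n$ for some $p\ne2$. Given $\varepsilon$, take $K$ from Theorem 8(c) and use distortion $n^{\varepsilon/K}$. By Lemma 2 and Theorem 8(c), the threshold is $\Omega(n^{\chi(p)-2\varepsilon})$. Hence $\chi(\mathcal X)\ge\chi(p)\ge1/2$.

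Theorem 6(b) and John's theorem give $\chi(\mathcal X)\le3/2$. For $1\le p<2$, Theorem 6(b) and the third fact give $\chi(\ell_p)\le2/p-1/2$, which matches the lower bound. ∎

## 6 Discussion and Open Problems

Many norms have small linear sketches, but only Hilbertian norms have sketches that are private at a dimension-free threshold. For every $\ell_p^n$, the best exponent among all private oracles is attained by a linear map with no added noise. Our arguments leave the following questions open.

1. For small $\beta$ and an arbitrary norm, the least value of $\alpha Dw$ lies between $\Omega(c_2(X))$ and $O(c_2(X)^2L)$. We proved that the square is correct for symmetric norms. Is it always correct?
2. Theorem 8(c) needs $\beta$ to be a sufficiently small inverse polynomial. What are the exponents for constant $\beta$?
3. If inputs have only $d\ll n$ columns, our lower bounds apply to every $d$-dimensional subspace, but our constructions still depend on $n$. What is the right dependence on both parameters?
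4. The spaces $\ell_p^n$ with $2<p\le4$ have exponent $1/2$, but $\chi(\ell_p)$ accounts for all subspaces. Does some Banach space have threshold exponent exactly $1/2$?
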